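# Finite-Memory Stream Selection in a Multi-Stream M/G/1/1 Preemptive Queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source generates packets according to a Poisson process of rate $\lambda$ and assigns each one to one of $M$ streams. Every packet preempts the one in service, and all streams have the same general service time $S$. Najm and Telatar showed that if streams are chosen independently, the smallest total average age is $M^2/(\lambda P_\lambda)$, where $P_\lambda=\mathbb E(e^{-\lambda S})$, and that equal rates attain it. We determine how far this improves when the choice is made by a time-invariant randomized machine with $K\le M$ states. The minimum is exactly

$$\frac{1}{\lambda P_\lambda}\Big(M-K+\sqrt{K^2-\beta K(K-1)/2}\Big)^2,$$

with $\beta=P_\lambda$ for machines that observe nothing and $\beta=1$ for machines that change state only on acknowledgments. In both classes, for $2\le K<M$, every optimal machine is unfair: exactly $K$ streams get both a lower age and a lower rate than the others. Machines that also observe service and interarrival times can lower the bracket for $\beta=1$ by less than one. The lower bound rests on a multi-stream extension of the Aldous–Shepp inequality for phase-type distributions.

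## I. Introduction

The freshness of status updates is commonly measured by the Age of Information [1]. If the newest update of stream $i$ held by the monitor at time $t$ was generated at $u_i(t)$, the age of that stream is $\Delta_i(t)=t-u_i(t)$. Its *average age* is

$$\Delta_i=\lim_{\tau\to\infty}\frac1\tau\int_0^\tau\Delta_i(t)\,dt .$$

The *average peak age* $\Delta_{peak,i}$ averages the values of $\Delta_i(t)$ just before deliveries of stream $i$ [2].

Najm and Telatar [3] studied a source that observes $M$ streams and feeds an M/G/1/1 queue with preemption. At each instant of a Poisson process of rate $\lambda$, it picks stream $i$ with probability $p_i$, independently of the past. They proved that

$$\Delta_i=\frac{1}{\lambda p_iP_\lambda},\qquad P_\lambda=\mathbb E\big(e^{-\lambda S}\big),\tag{1}$$

and drew two conclusions. A stream can be favoured only by giving it a higher rate. The total age $\Delta_{tot}=\sum_i\Delta_i$ is minimized only by equal rates, so favouring a stream conflicts with minimizing the total.

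Their source has no memory. In this paper we keep their queue and let a machine with $K$ states choose the stream, following the finite-memory model of Hellman and Cover [4]. For machines that observe nothing, and for machines driven by acknowledgments, we find the minimum total age for every $K$, $M$, $\lambda$ and service distribution.

An optimal machine serves $K$ of the streams in cyclic order and the rest at random. This beats the natural fair design, which cycles through $K$ equal groups of streams. Moreover, when $2\le K<M$, both conclusions above are reversed for *every* optimal machine in these two classes. We also show that feedback and timing observations cannot replace memory: even with them, saving a fixed fraction of the total age requires $\log_2M-O(1)$ bits of state.

Later work on this queue has changed the preemption rule while keeping independent Poisson streams [5], [6]. Work on scheduling has studied maximum-age-first, round robin and longer cyclic patterns [7]–[9], all of which need at least $M$ states. The case $K=1$ of our result is [3], and $K=M$ gives the familiar round-robin schedules. To our knowledge, the optimum was not known for any $1<K<M$.

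The closest mathematical results are two bounds on Markov chains. Aldous and Shepp [10] proved that a phase-type variable with $K$ phases has squared coefficient of variation at least $1/K$. This limits how regular one stream can be. The bound $(K+1)/2$ on Kemeny's constant [11], [12] limits a sum over streams when each stream is identified with one state. Theorem 1 contains both, and allows any number of streams to share the states and transitions in any way. Its proof combines a second-moment identity of the kind used in [10] with the dimension count behind Foster's theorem on electrical networks [13].

Section II defines the model. Section III proves the lower bound, shows that it is attained, and derives its consequences.

## II. System Model

Packets are generated at the instants $t_1<t_2<\cdots$ of a Poisson process of rate $\lambda$. Every instant produces a packet, which enters service at once and discards any packet it finds there. Let $X_n=t_{n+1}-t_n$. The service times $S_n$ are i.i.d., finite, nonnegative and independent of the generation process. Packet $n$ is delivered if and only if $\xi_n=\mathbf 1\{S_n<X_n\}$ equals one, which has probability $P_\lambda$. We write $\theta=\lambda P_\lambda$ for the total delivery rate.

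A *$K$-state selector* has at most $K$ states. At time $t_n$ it is in state $Z_n$, and it draws the stream $I_n$ of packet $n$ from a distribution that depends only on $Z_n$. It then draws $Z_{n+1}$. Fresh randomness is free. The rules do not depend on $n$, so any counter must be kept in the state. We distinguish three classes.

1. *Blind:* the distribution of $Z_{n+1}$ depends only on $(Z_n,I_n)$.
2. *ACK-driven:* $Z_{n+1}=Z_n$ if $\xi_n=0$. If $\xi_n=1$, the distribution of $Z_{n+1}$ depends only on $(Z_n,I_n)$.
3. *Informed:* the distribution of $Z_{n+1}$ is any measurable function of $(Z_n,I_n,S_n,X_n)$.

The third class contains the first two. For $K=1$, all three reduce to the source of [3]. We set

$$\beta=P_\lambda\ \text{ for blind selectors},\qquad \beta=1\ \text{ for ACK-driven selectors}.$$

The sequence $(Z_n)$ is a finite Markov chain. It eventually enters a closed class, which alone determines the time averages, so we take it to be irreducible.

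We write $(Z,I,S,X,\xi,Z')$ for one step in steady state, where $Z'$ is the next state. Thus $Z$ and $Z'$ have the same law, and $(S,X)$ is independent of $(Z,I)$. Let $p_i=\mathbb P(I=i)$. Stream $i$ is generated at rate $\lambda p_i$ and delivered at rate $\theta p_i$. We assume that every $p_i$ is positive, since otherwise the total age is infinite.

Finally, $h_i(z)$ is the expected number of packets generated, starting from state $z$, up to and including the first delivered packet of stream $i$. It is finite by irreducibility. For a function $g$ on the states we write $\nabla g=g(Z')-g(Z)$, and for a random variable $U$ we write $\|U\|^2=\mathbb E(U^2)$.

## III. Age under a Finite-State Selector

We begin with three lemmas. The first expresses the age through $h_i$.

**Lemma 1.**

(i) For every selector, $\Delta_i=\mathbb E\big(Xh_i(Z')\big)$.

(ii) For a blind or ACK-driven selector, $\Delta_i=\mathbb E\,h_i(Z)/\lambda$.

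(iii) An ACK-driven selector has the same $p_i$ and $\Delta_i$ as the blind selector with the same rules in a system with $S\equiv0$ and generation rate $\theta$.

*Proof.* (i) Consider the time-stationary system. Let $R(s)$ be the time from $s$ until the first delivery of a stream-$i$ packet generated after $s$. Up to null sets, $\Delta_i(0)>x$ if and only if $R(-x)>x$. By stationarity, $\Delta_i(0)$ and $R(0)$ have the same law. By ergodicity, $\Delta_i=\mathbb E\,R(0)$.

Start at a generation instant in state $z$ and number the packets from 1. Let $N$ be the index of the first delivered packet of stream $i$. The time until its delivery is

$$D=\sum_{n=1}^{N}X_n-(X_N-S_N).$$

By Wald's identity, the sum has mean $h_i(z)/\lambda$. The event $\{N=n\}$ depends on $(S_n,X_n)$ only through $\xi_n=1$, so memorylessness gives $\mathbb E(X_N-S_N)=1/\lambda$. Hence $\mathbb E D=(h_i(z)-1)/\lambda$.

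Now take a steady-state step of length $X$, and let $D$ be measured from its end. Given $Z'$, the variable $D$ is independent of $X$. The Palm inversion formula [14] gives

$$\mathbb E\,R(0)=\lambda\,\mathbb E\int_0^X(X-s+D)\,ds=\frac1\lambda+\mathbb E\big(X(h_i(Z')-1)\big)=\mathbb E\big(Xh_i(Z')\big).$$

(ii) For a blind selector, $Z'$ is independent of $X$. For an ACK-driven selector, let $Q$ be the transition matrix given a delivery. The chain has transition matrix $(1-P_\lambda)\mathrm{Id}+P_\lambda Q$, so its stationary law $\pi$ satisfies $\pi Q=\pi$. Given either value of $\xi$, the state $Z'$ therefore has law $\pi$ and is independent of $X$. So $Z'$ is again independent of $X$.

(iii) The blind selector has transition matrix $Q$, and hence the same $\pi$ and $p_i$. Let $h_i^0$ be its function $h_i$. In the ACK-driven system the state is frozen between deliveries. Each delivery takes a geometric number of packets with mean $1/P_\lambda$, independently of the streams delivered. Thus $h_i=h_i^0/P_\lambda$, and (ii) gives $\Delta_i=\mathbb E\,h_i^0(Z)/\theta$ in both systems. ∎

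**Lemma 2.** For any selector, let $V_i=\xi\,\mathbf 1\{I=i\}\,h_i(Z')$. Then $\mathbb EV_i=1$, $\|V_i\|^2\ge 1/(p_iP_\lambda)$, and

$$2\,\mathbb E\,h_i(Z)=\|V_i\|^2+\|V_i-\nabla h_i\|^2.\tag{2}$$

*Proof.* Drop the index $i$ and put $W=h(Z')-V$. Conditioning on the first packet gives $\mathbb E(W\mid Z)=h(Z)-1$. Since $Z$ and $Z'$ have the same law, $\mathbb EV=1$. The variable $V$ vanishes outside an event of probability $p_iP_\lambda$, so Cauchy–Schwarz gives the bound on $\|V\|^2$.

Next, $VW=0$, so $\|W\|^2=\mathbb E\,h(Z)^2-\|V\|^2$. Also $V-\nabla h=h(Z)-W$. Therefore

$$\|V-\nabla h\|^2=\mathbb E\,h(Z)^2-2\,\mathbb E\big(h(Z)(h(Z)-1)\big)+\|W\|^2=2\,\mathbb E\,h(Z)-\|V\|^2.\qquad∎$$

By (2), a stream has a small age only if $V_i$ is close to a variable of the form $\nabla g$. The next lemma limits how close it can be, and for how many streams at once.

**Lemma 3.** Let $Z$ and $Z'$ have the same law on a set of at most $K$ points. Let $\Pi$ be the orthogonal projection in $L^2$ onto the space $\mathcal G$ of all variables $\nabla g$. Let $U_1,\dots,U_M\in L^2$ be nonnegative and nonzero, with $U_iU_j=0$ for $i\ne j$. Put $\rho_i=\|\Pi U_i\|^2/\|U_i\|^2$. Then

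$$\text{(i)}\ \sum_{i=1}^M\rho_i\le K-1,\qquad \text{(ii)}\ \rho_i\le1-\frac1K,\qquad \text{(iii)}\ \|\Pi U_i\|^2\le\|U_i\|^2-(\mathbb EU_i)^2.$$

*Proof.* (i) Constant functions $g$ have $\nabla g=0$, so $\dim\mathcal G\le K-1$. Let $(e_k)$ be an orthonormal basis of $\mathcal G$. The variables $\hat U_i=U_i/\|U_i\|$ are orthonormal, so Bessel's inequality gives

$$\sum_i\rho_i=\sum_k\sum_i\big(\mathbb E(e_k\hat U_i)\big)^2\le\dim\mathcal G.$$

(ii) Let $u(z,z')=\mathbb E(U_i\mid Z=z,Z'=z')\ge0$, and write $u$ also for $u(Z,Z')$. Then $\Pi U_i=\Pi u$ and $\|u\|\le\|U_i\|$.

View the joint law of $(Z,Z')$ as a flow on directed edges. Its two marginals agree, so it is a circulation. It is therefore a nonnegative combination of simple directed cycles, loops included, each with at most $K$ edges. Around such a cycle $C$, the increments $\nabla g$ sum to zero. By Cauchy–Schwarz and $u\ge0$,

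$$\sum_{e\in C}\big(u(e)-\nabla g(e)\big)^2\ \ge\ \frac1K\Big(\sum_{e\in C}u(e)\Big)^2\ \ge\ \frac1K\sum_{e\in C}u(e)^2 .$$

Summing over the cycles with their weights gives $\|u-\nabla g\|^2\ge\|u\|^2/K$ for every $g$. Hence $\|\Pi u\|^2\le(1-1/K)\|u\|^2$.

(iii) Constants are orthogonal to $\mathcal G$, so $\Pi U_i=\Pi(U_i-\mathbb EU_i)$. ∎

Define the *saving* of stream $i$ as

$$r_i=\big(1-\theta p_i\Delta_i\big)^+ .$$

This is the fraction by which its age falls below the memoryless value (1) at the same rate. Our main bound says that all the streams draw their savings from one budget.

**Theorem 1.** For every blind or ACK-driven $K$-state selector and every $M$,

$$\sum_{i=1}^M r_i\le\frac\beta2(K-1),\qquad r_i\le\frac\beta2\Big(1-\frac1K\Big),\qquad r_i\le\frac\beta2(1-p_i).\tag{3}$$

*Proof.* By Lemma 1(iii), it suffices to treat a blind selector, with $\beta=P_\lambda\in(0,1]$. Apply Lemma 3 to $U_i=\mathbf 1\{I=i\}h_i(Z')$. We have $V_i=\xi U_i$, and $\xi$ is independent of $(Z,I,Z')$. Therefore

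$$\|V_i\|^2=\beta\|U_i\|^2,\qquad \Pi V_i=\beta\,\Pi U_i,\qquad \|\Pi V_i\|^2=\beta\rho_i\|V_i\|^2 .$$

Since $\nabla h_i\in\mathcal G$, Lemma 1(ii) and (2) give

$$2\lambda\Delta_i\ \ge\ 2\|V_i\|^2-\|\Pi V_i\|^2.\tag{4}$$

The right side equals $(2-\beta\rho_i)\|V_i\|^2$, which is at least $(2-\beta\rho_i)/(p_i\beta)$ by Lemma 2. As $\theta=\lambda\beta$, this gives $r_i\le\beta\rho_i/2$. The first two bounds now follow from Lemma 3(i) and (ii).

For the third, $\mathbb EU_i=1/\beta$, so Lemma 3(iii) gives $\|\Pi V_i\|^2\le\beta\|V_i\|^2-1$. Substituting in (4) yields $2\lambda\Delta_i\ge(2-\beta)/(p_i\beta)+1$, which rearranges to the claim. ∎

Theorem 1 also applies outside the study of age. Consider an irreducible Markovian arrival process with $K$ phases, in which each arrival carries one mark. After uniformization it is a blind selector with $S\equiv0$, with the unmarked steps forming an extra stream. Let $c_i^2$ be the squared coefficient of variation of the stationary time between arrivals with mark $i$. Then $\theta p_i\Delta_i=(1+c_i^2)/2$, and (3) gives

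$$c_i^2\ge\frac1K,\qquad\sum_i\big(1-c_i^2\big)^+\le K-1 .$$

The first inequality is that of Aldous and Shepp [10]. The second is the multi-stream extension. When $M=K$ and each state selects its own stream, $\sum_i\theta p_i\Delta_i$ is Kemeny's constant, and we recover its lower bound $(K+1)/2$ [11], [12].

We now construct a selector that uses the whole budget. For $K\le M$, the *ring selector* with parameter $q$ has states $1,\dots,K$ and acts as follows in state $z$.

- With probability $q$, it picks stream $z$ and advances to the next state in cyclic order. The ACK-driven version advances only if this packet is delivered.
- With probability $1-q$, it picks one of the streams $K+1,\dots,M$ uniformly and stays in state $z$.

We take $0<q<1$ if $K<M$, and $q=1$ if $K=M$. Define

$$\gamma=\sqrt{1-\frac\beta2\Big(1-\frac1K\Big)},\qquad L=M-K+K\gamma .$$

**Lemma 4.** Under the ring selector,

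$$p_i=\frac qK,\quad\Delta_i=\frac{\gamma^2}{\theta p_i}\quad(i\le K),\qquad\quad p_i=\frac{1-q}{M-K},\quad\Delta_i=\frac1{\theta p_i}\quad(i>K).$$

*Proof.* By Lemma 1(iii), we may take the selector to be blind, with $\beta=P_\lambda$. Its stationary law is uniform, which gives the $p_i$. For $i>K$, each packet is a delivered packet of stream $i$ with probability $\beta p_i$, whatever the past. So $h_i\equiv1/(\beta p_i)$.

Let $i\le K$. From a uniform state, the first packet of stream $i$ is sent at advance number $(K+1)/2$ on average. On average $1/\beta-1$ packets of this stream are lost before one is delivered, and each loss costs $K$ more advances. Independently of these counts, each advance takes $1/q$ packets on average. Thus

$$\mathbb E\,h_i(Z)=\frac1q\Big(\frac{K+1}2+K\Big(\frac1\beta-1\Big)\Big)=\frac{K\gamma^2}{q\beta}.$$

Lemma 1(ii) completes the proof. ∎

**Theorem 2.** Consider either the blind or the ACK-driven $K$-state selectors.

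1. If $K\le M$, the minimum total average age is
$$\Delta_{tot}=\frac{L^2}{\lambda P_\lambda}=\frac{1}{\lambda P_\lambda}\Big(M-K+\sqrt{K^2-\beta K(K-1)/2}\Big)^2.\tag{5}$$
It is attained by the ring selector with $q=K\gamma/L$.
2. If $2\le K<M$, then under every optimal selector exactly $K$ streams have $p_i=\gamma/L$ and $\Delta_i=\gamma L/\theta$. The other $M-K$ streams have $p_i=1/L$ and $\Delta_i=L/\theta$.
3. If $K>M$, the minimum is the same as for $K=M$.

*Proof.* Put $x_i=\theta p_i\Delta_i$, so that $x_i\ge1-r_i$. Since $\sum_ip_i=1$, Cauchy–Schwarz gives

$$\theta\Delta_{tot}=\sum_i\frac{x_i}{p_i}\ \ge\ \Big(\sum_i\sqrt{x_i}\Big)^2\ \ge\ \Big(\sum_i\sqrt{1-r_i}\Big)^2.\tag{6}$$

If $K=1$, every $r_i$ is zero by Theorem 1, and the right side is $M^2=L^2$. Let $K\ge2$ and $r^*=1-\gamma^2>0$. Theorem 1 says that $0\le r_i\le r^*$ and $\sum_ir_i\le Kr^*$. The function $\sqrt{1-r}$ is strictly concave, so it lies above its chord on $[0,r^*]$. Hence

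$$\sum_i\sqrt{1-r_i}\ \ge\ \sum_i\Big(1-(1-\gamma)\frac{r_i}{r^*}\Big)\ \ge\ M-K(1-\gamma)=L.\tag{7}$$

This proves the lower bound in (5). By Lemma 4, the ring selector with $q=K\gamma/L$ has $K$ ages equal to $\gamma L/\theta$ and $M-K$ ages equal to $L/\theta$. Their sum is $L^2/\theta$.

An optimal selector has equality throughout (6) and (7). Equality in (7) forces each $r_i$ to be $0$ or $r^*$, with exactly $K$ of them equal to $r^*$. Equality in (6) forces $x_i=1-r_i$ and $p_i=\sqrt{x_i}/L$. This proves part 2.

For part 3, the last bound in (3) gives $\theta\Delta_i\ge(1-\beta/2)/p_i+\beta/2$ for any number of states. Since $\sum_i1/p_i\ge M^2$, we obtain $\theta\Delta_{tot}\ge M^2-\beta M(M-1)/2$. This is the value given by (5) at $K=M$. ∎

For $K=1$, equation (5) is the optimum of [3]. For $2\le K<M$ we have $\gamma<1$, so minimizing the total age *requires* favouring some streams. The favoured streams are sampled less often than the others, and they owe their lower age to regularity.

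The cost of insisting on fairness can also be computed exactly.

**Corollary 1.** Let $K\le M$, and consider either the blind or the ACK-driven $K$-state selectors. Put $F=M-\beta(K-1)/2$.

1. The minimum of $\max_i\Delta_i$ is $F/\theta$.
2. The minimum total age subject to equal rates is $MF/\theta$, and so is the minimum subject to equal ages. This exceeds (5) when $2\le K<M$, but always by less than 3.1%.
3. The total average peak age is minimized exactly when the rates are equal, and its minimum does not depend on $K$. Hence, for $2\le K<M$, no selector minimizes both totals.

*Proof.* Theorem 1 gives $\theta\sum_ip_i\Delta_i\ge M-\sum_ir_i\ge F$. This proves the lower bounds in parts 1 and 2. Note that $F=M-K+K\gamma^2$. By Lemma 4, the ring selector with $q=K\gamma^2/F$ gives every stream the age $F/\theta$. With $q=K/M$, it gives equal rates and total age $MF/\theta$.

The strict inequality follows from Theorem 2, part 2. To bound the ratio, put $m=L/M$, so that $F/M=(1+\gamma)m-\gamma$. Since $1/\sqrt2<\gamma\le1$,

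$$\frac{MF}{L^2}=\frac{(1+\gamma)m-\gamma}{m^2}\le\frac{(1+\gamma)^2}{4\gamma}<\frac{(1+\sqrt2)^2}{4\sqrt2}<1.031 .$$

For part 3, each peak is the system time of the previous delivered packet of the stream plus an interdeparture time. Since $(S,X)$ is independent of $(Z,I)$, the formula of [3] remains valid:

$$\Delta_{peak,i}=\frac{\mathbb E(Se^{-\lambda S})}{P_\lambda}+\frac1{\theta p_i}.$$

Its sum over $i$ is minimized exactly when $p_i=1/M$ for all $i$. ∎

For example, take $M=8$ and an ACK-driven selector. With 1, 2, 4 and 8 states, the minimum of $\theta\Delta_{tot}$ is $64$, $59.78\ldots$, $51.29\ldots$ and $36$. The best fair values are $64$, $60$, $52$ and $36$.

An informed selector may also react to preemptions and use the durations it observes. The last theorem shows that this adds little.

**Theorem 3.** Let $K\le M$, and let $L_1=M-K+\sqrt{K(K+1)/2}$ be the value of $L$ for $\beta=1$. Every informed $K$-state selector satisfies

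$$\sqrt{\theta\Delta_{tot}}\ \ge\ M-\Big(1-\frac1{\sqrt2}\Big)(K+2)\ >\ L_1-1.\tag{8}$$

Hence the infimum of $\Delta_{tot}$ over these selectors lies between $(L_1-1)^2/\theta$ and $L_1^2/\theta$.

*Proof.* Rescale time so that $\lambda=1$. Then $\theta=P_\lambda$, $\mathbb EX=1$ and $\mathbb EX^2=2$. Since $X$ is independent of $Z$, Lemma 1(i) gives $\Delta_i=\mathbb E\,h_i(Z)+\mathbb E(X\nabla h_i)$. Using (2) and completing the square,

$$2\Delta_i=\|V_i\|^2+\|V_i-\nabla h_i-X\|^2+2\,\mathbb E(XV_i)-2 .$$

Let $\Pi'$ be the projection onto the span of $\mathcal G$ and $X$, which has dimension at most $K$. Put $\sigma_i=\|\Pi'V_i\|^2/\|V_i\|^2$. The $V_i$ have disjoint supports, so the proof of Lemma 3(i) gives $\sum_i\sigma_i\le K$. As $XV_i\ge0$,

$$2\Delta_i\ge(2-\sigma_i)\|V_i\|^2-2\ge\frac{2-\sigma_i}{\theta p_i}-2 .$$

Thus $r_i\le\sigma_i/2+\theta p_i$. Since $\theta\le1$, we get $\sum_ir_i\le(K+2)/2$.

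Between two deliveries of stream $i$ that are $Y$ apart, the area under $\Delta_i(t)$ is at least $Y^2/2$. The mean of $Y$ is $1/(\theta p_i)$, so Jensen's inequality gives $\Delta_i\ge1/(2\theta p_i)$. Hence $r_i\le1/2$.

On $[0,1/2]$ we have $\sqrt{1-r}\ge1-(2-\sqrt2)r$. Substituting this in (6), which holds for every selector, proves the first inequality in (8). For the second, $\sqrt{K(K+1)}\le K+1/2$ gives

$$L_1-\Big(M-\Big(1-\frac1{\sqrt2}\Big)(K+2)\Big)\le\frac1{2\sqrt2}+2-\sqrt2<1 .$$

Finally, the optimal ACK-driven ring selector is informed and attains $L_1^2/\theta$. ∎

Squaring (8) gives $\theta\Delta_{tot}\ge M^2-(2-\sqrt2)(K+2)M$. So a selector in any of the three classes that saves a fraction $\epsilon$ of the total age of [3] must have $K\ge\epsilon M/(2-\sqrt2)-2$.

## IV. Conclusion

We found the exact tradeoff between selector memory and total average age in the multi-stream M/G/1/1 preemptive queue, for blind and for ACK-driven selectors. With $K$ states, the relative savings of all streams add up to at most $\beta(K-1)/2$. For $K\le M$, the total age is smallest when $K$ streams share this budget equally and the others get none of it. Fairness is therefore optimal with no memory and with at least $M$ states, and strictly suboptimal in between.

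For informed selectors we determined the optimal value of $\sqrt{\theta\Delta_{tot}}$ only to within one. Its exact value remains open, as does the optimum for arbitrarily weighted sums of ages.

## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[2] M. Costa, M. Codreanu, and A. Ephremides, "Age of information with packet management," in *Proc. IEEE ISIT*, 2014.

[3] E. Najm and E. Telatar, "Status updates in a multi-stream M/G/1/1 preemptive queue," in *Proc. IEEE INFOCOM Workshops*, 2018. arXiv:1801.04068.

[4] M. E. Hellman and T. M. Cover, "Learning with finite memory," *Ann. Math. Statist.*, vol. 41, 1970.

[5] M. Moltafet, H. R. Sadjadpour, Z. Rezki, M. Codreanu, and R. D. Yates, "Multi-source M/G/1/1 queues with probabilistic preemption," arXiv:2512.03241, 2025.

[6] M. Moltafet, N. Akar, S. Ulukus, M. Codreanu, and R. D. Yates, "Elapsed-service-time-aware preemption for age of information minimization," arXiv:2611.07151, 2026.

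[7] Y. Sun, E. Uysal-Biyikoglu, and S. Kompella, "Age-optimal updates of multiple information flows," arXiv:1801.02394, 2018.

[8] K. Banawan, A. Arafa, and K. G. Seddik, "Timely multi-process estimation over erasure channels with and without feedback: Signal-independent policies," arXiv:2303.13485, 2023.

[9] N. Akar, S. Liyanaarachchi, and S. Ulukus, "Scalable cyclic schedulers for age of information optimization in large-scale status update systems," in *Proc. IEEE INFOCOM Workshops*, 2024.

[10] D. Aldous and L. Shepp, "The least variable phase type distribution is Erlang," *Stochastic Models*, vol. 3, 1987.

[11] J. J. Hunter, "Mixing times with applications to perturbed Markov chains," *Linear Algebra Appl.*, vol. 417, 2006.

[12] P. G. Doyle, "The Kemeny constant of a Markov chain," arXiv:0909.2636, 2009.

[13] R. M. Foster, "The average impedance of an electrical network," in *Reissner Anniversary Volume: Contributions to Applied Mechanics*, 1949.

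[14] F. Baccelli and P. Brémaud, *Elements of Queueing Theory*, 2nd ed. Springer, 2003.
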